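# VaR under Delta limits: Attainable distributions and the accuracy of the CVaR approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** VaR is a limit of CVaR difference quotients, and minimizing the quotients is a safe substitute for minimizing VaR when this limit is uniform. It has been suggested that a bound on Delta makes it uniform. We prove that this fails for dynamic strategies in the Black and Scholes model, and we determine what a Delta limit does impose there. If strategies may be randomized and may start from any capital, a distribution is attainable with bounded Delta if and only if an explicit functional of its VaR curve is finite. This functional equals the least Delta bound up to factors depending only on the model. In particular, every bounded distribution is attainable. We also treat one-asset models with constant market price of risk and a continuous non-decreasing diffusion coefficient $a$. For them we find the exact order of the worst error of the quotients under a Delta limit. It tends to zero if and only if $\int^\infty a(x)^{-2}dx=\infty$.

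**Key words** VaR Optimization, CVaR Sensitivity, Delta Limits, Attainable Distributions, Local Volatility.

**A.M.S. Classification** 91G10, 91G70, 60G44, 90C59.

**J.E.L. Classification** C02, C61, G11, G13.

## 1 Introduction

Trading desks often work under two controls at once: a limit on $VaR$ and a limit on Delta, the number of shares held. The first depends on the distribution of the final wealth, so it is natural to ask which distributions the second one permits. In a complete market without limits only integrability matters, and this underlies the distributional approach to portfolio choice (Dybvig, 1988).

The question also matters for $VaR$ optimization. Wozabal (2012) writes $VaR$ as a difference of convex functions on finite probability spaces. Balbás *et al.* (2017) reach general spaces by means of $CVaR$ difference quotients, and their convergence theorems assume that the quotients converge uniformly on the feasible set. In their Section 5.2 they note that the Black and Scholes investment problem is unbounded. They anticipate, without proof, that bounds on Delta or other Greeks will provide the uniform convergence.

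The literature makes this plausible. A standard digital option has unbounded Delta, and portfolio constraints force a given claim to be smoothed before it is hedged (Broadie *et al.*, 1998). A limit on the amount invested restrains a trader who seeks tail risk (Armstrong *et al.*, 2020). The closest results on distributions concern Skorokhod embeddings in bounded time, that is, strategies which buy once and sell once. Ankirchner and Strack (2011) and Ankirchner *et al.* (2015) give separate necessary conditions and sufficient conditions for them (see also Bayraktar and Bernhardt, 2020). In particular, the resulting distribution cannot have a gap in its support (Ankirchner *et al.*, 2015, Theorem 5).

A varying position behaves quite differently. There is a strategy with bounded Delta whose wealth can stay inside a given interval only if the price grows in proportion to its own quadratic variation. In the Black and Scholes model such a price would explode before a fixed date. The wealth therefore reaches an end of the interval before that date, and we obtain a two-valued pay-off with bounded Delta.

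Section 2 fixes the market, which has one risky asset and a constant market price of risk, and allows randomized strategies. Section 3 gives the exact order of the worst error of the $CVaR$ quotients for every continuous non-decreasing diffusion coefficient (Theorem 2). Section 4 contains the main result (Theorem 8), a necessary and sufficient condition for a distribution to be attainable with bounded Delta in the Black and Scholes model. It holds under the real-world probability, with free initial capital, and with no prior assumption on the distribution. Section 5 gives applications and Section 6 concludes.

## 2 Preliminaries and notations

The horizon is $1$ and the riskless rate is zero. On a filtered space $(\Omega,(\mathcal F_t),\mathbb P)$ with a Brownian motion $W$, the price $S$ is a continuous adapted solution of
$$dS_t=a(S_t)(dW_t+\lambda dt),\qquad S_0=1. \tag{1}$$
Here $\lambda\in\mathbb R$, and $a:\mathbb R\to[0,\infty)$ is continuous and non-decreasing with $a(1)>0$. The Black and Scholes model is $a(x)=\sigma x^+$, $\sigma>0$.

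Let $\mathbb Q$ have density $\exp(-\lambda W_1-\lambda^2/2)$, so that $S$ is a $\mathbb Q$-local martingale, and put $\Lambda=e^{\lambda^2}$. By the Cauchy-Schwarz inequality, for every stopping time $\rho\le1$ and every event $E$,
$$\mathbb Q(E|\mathcal F_\rho)^2\le\Lambda\,\mathbb P(E|\mathcal F_\rho),\qquad \mathbb P(E|\mathcal F_\rho)^2\le\Lambda\,\mathbb Q(E|\mathcal F_\rho). \tag{2}$$

A wealth process is $Y_t=Y_0+\int_0^t\Delta\,dS$, with $Y_0$ constant and $\Delta$ predictable. The set of pay-offs $y=Y_1$ with $|\Delta|\le K$ is denoted by $\mathcal Y_K$. We assume that $\mathcal F_0$ contains a sequence of independent uniform variables, independent of $(W,S)$, called *random numbers*. When a strategy is built in stages, "the past" means the history of $(W,S)$ together with the random numbers already used. Laws of pay-offs always refer to $\mathbb P$.

The quantile function of $y$ is $q(t)=-VaR_{1-t}(y)=\inf\{x;\ \mathbb P(y\le x)>t\}$. It satisfies
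$$\mathbb P(y<q(t))\le t\le\mathbb P(y\le q(t)). \tag{3}$$
Fix $\mu\in(0,1)$. The approximation of Balbás *et al.* (2017) is
$$VaR^{(n)}_{1-\mu}(y):=n\int_\mu^{\mu+1/n}VaR_{1-t}(y)\,dt,$$
which equals $(n\mu+1)CVaR_{1-\mu-1/n}(y)-n\mu\,CVaR_{1-\mu}(y)$ for integrable $y$. Its error satisfies
$$0\le e_n(y):=VaR_{1-\mu}(y)-VaR^{(n)}_{1-\mu}(y)\le q(\mu+1/n)-q(\mu). \tag{4}$$

We will use two facts about a continuous local martingale starting at zero (Revuz and Yor, 1999). First, it is a Brownian motion run at the clock of its quadratic variation, possibly on an enlarged space. Second, it reaches $d>0$ before its quadratic variation exceeds $w$ with probability at most $e^{-d^2/(2w)}$ (the *exponential inequality*).

The letters $c$ and $C$ denote positive constants which may change from line to line. They depend only on the model and, in Theorem 2, on $\mu$. We write $x\asymp x'$ if $cx\le x'\le Cx$.

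## 3 Connecting Delta limits and the CVaR approximation

**Lemma 1** *Consider a stopping time $\rho<1$ and $\mathcal F_\rho$-measurable variables $\kappa>0$ and $x\in[1,2]$. For $t\ge\rho$ put*
$$A_t=\langle S\rangle_t-\langle S\rangle_\rho,\qquad X_t=x\exp\left(\kappa(S_t-S_\rho)-\kappa^2A_t/2\right),$$
*and let $\rho'$ be the first time at which $X\in\{1,2\}$.*

*a) $dX=\kappa X\,dS$, and for $\rho\le t\le\rho'\wedge1$,*
$$S_t\ge S_\rho-1/\kappa+\kappa A_t/2. \tag{5}$$

*b) In the Black and Scholes model put $c_0=2+4/\sigma^2$. If $0<r\le1-\rho$ and $\kappa\ge c_0/(rS_\rho)$, then $\rho'<\rho+r$ and $S_{\rho'}\ge S_\rho/2$.*

**Proof.** *a)* follows from Itô's formula and $X_t/x\ge1/2$.

*b)* We have $1/\kappa\le S_\rho/2$, so (5) gives $S_t\ge b_t:=S_\rho/2+\kappa A_t/2$. Hence $b_t'=\kappa\sigma^2S_t^2/2\ge\kappa\sigma^2b_t^2/2$, and
$$0<1/b_t\le2/S_\rho-\kappa\sigma^2(t-\rho)/2.$$
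At $t=\rho'\wedge1$ this yields $t-\rho<4/(\kappa\sigma^2S_\rho)<r$. □

Explosion is used in a related way to detect strict local martingales (Sin, 1998).

Put $M(D)=\int_1^{1+D}a(x)^{-2}dx$. This function is concave and strictly increasing. For $n\ge2$ let $\delta_n>0$ solve
$$\delta_n\,M(\delta_n\ln n)=1.$$
The sequence $(\delta_n)$ decreases to $1/M(\infty)$.

**Theorem 2** *In Model (1), for all $K>0$ and all sufficiently large $n$,*
$$\sup\{e_n(y);\ y\in\mathcal Y_K\}\asymp K\delta_n.$$
*In particular, $VaR^{(n)}_{1-\mu}\to VaR_{1-\mu}$ uniformly on $\mathcal Y_K$ if and only if $\int_1^\infty a(x)^{-2}dx=\infty$.*

**Proof.** By homogeneity take $K=1$. For each fixed $x_0$ with $a(x_0)>0$,
$$\int_{x_0}^{x_0+D}a(x)^{-2}dx\asymp M(D),\qquad D>0, \tag{6}$$
because the ratio is continuous and has finite positive limits at $0$ and $\infty$.

*Upper bound.* Let $J=(q(\mu),q(\mu+1/n))$ have length $d>0$ and midpoint $\bar x$. By (4) it suffices to prove $d\le C\delta_n$. Since $\langle Y\rangle_1\le\langle S\rangle_1$, the variables $y-Y_0$ are bounded in probability, uniformly over the strategies. Therefore $d\le C$.

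Let $\rho$ be the first time at which $Y=\bar x$. By (3) and the continuity of $Y$, we have $\mathbb P(\rho\le1)\ge\min(\mu,1-\mu-1/n)$. By (2), there is a constant $R\ge1$ such that $E=\{\rho\le1,\ S_\rho\le R\}$ satisfies $\mathbb Q(E)\ge c$. Put $\kappa=\pi/d$ and $A^*=(\ln n)/(2\kappa^2)$, and fix a constant $R'\ge R+1/\kappa$. Suppose that
$$\int_0^{A^*}a(R'+\kappa x)^{-2}dx>1. \tag{7}$$

On $E$ define $A$ as in Lemma 1. Let $\tau$ be the first time after $\rho$ at which $Y$ leaves $J$, or $S_t-S_\rho=1/\kappa+\kappa A_t$, or $t=1$. Before $\tau$ we have $dA/dt\le a(R'+\kappa A)^2$, so (7) gives $A_\tau\le A^*$. Consequently
$$\exp\left(\kappa^2(\langle Y\rangle_t-\langle Y\rangle_\rho)/2\right)\cos\left(\kappa(Y_t-\bar x)\right),\qquad\rho\le t\le\tau,$$
is a $\mathbb Q$-martingale which starts at $1$ and is bounded by $e^{\kappa^2A_t/2}\le n^{1/4}$.

This martingale vanishes in the first case of stopping. In the second case it is at most $e^{-1}$ times the value of the positive supermartingale $\exp(\kappa(S_t-S_\rho)-\kappa^2A_t/2)$. Thus
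$$1\le e^{-1}+n^{1/4}\,\mathbb Q(y\in J|\mathcal F_\rho)\quad\text{on }E.$$
By (2), $\mathbb P(y\in J)\ge cn^{-1/2}$. For large $n$ this contradicts $\mathbb P(y\in J)\le1/n$.

Hence (7) is false. By (6) and the concavity of $M$ we get $d\,M(d\ln n)\le C$, and so $d\le C\delta_n$.

*Lower bound.* Fix $x_0<1$ with $a(x_0)>0$. Apply Lemma 1 with $\rho=0$, $x=3/2$ and $\kappa=C_1/\delta_n$, where $C_1\ge1$ is large enough that $1/\kappa\le1-x_0$. If $X$ stays in $(1,2)$ until time $1$, then (5) and (6) give
$$1\le\int_0^{A_1}a(x_0+\kappa x/2)^{-2}dx\le CM(\kappa A_1)/\kappa.$$
For $C_1\ge C$ this implies $M(\kappa A_1)\ge1/\delta_n=M(\delta_n\ln n)$, whence $\langle X\rangle_1\ge\kappa^2A_1\ge\ln n$. A Brownian motion stays in a unit interval for a time $t$ with probability at most $Ce^{-\pi^2t/2}$. By (2), for large $n$ the probabilities $p_-$ and $p_+$ of leaving $(1,2)$ through $1$ and through $2$ satisfy $p_-+p_+\ge1-1/(4n)$.

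With probability $\vartheta$ follow $Y=(X-3/2)/(2\kappa)$ until $\rho'\wedge1$, and otherwise keep $Y=0$. Then $0\le\Delta\le1$, and the two exits pay $\mp1/(4\kappa)$. If $p_-\ge\mu+1/(4n)$, choose $\vartheta p_-=\mu+1/(4n)$. Otherwise we can choose $\vartheta p_+=1-\mu-1/(2n)$. In both cases $q(t)-q(\mu)\ge1/(4\kappa)$ for $t\ge\mu+1/(2n)$. Hence $e_n(y)\ge1/(8\kappa)\ge c\delta_n$. □

**Remark 1** If $y_n$ minimizes $VaR^{(n)}_{1-\mu}$ on a subset of $\mathcal Y_K$, then its $VaR$ exceeds the infimum on that subset by at most $CK\delta_n$. For $a(x)=\sigma(x^+)^\beta$, where $\beta=0$ stands for the Bachelier model,
$$\delta_n\asymp\begin{cases}(\ln n)^{-(1-2\beta)/(2-2\beta)},&0\le\beta<1/2,\\ 1/\ln\ln n,&\beta=1/2,\\ 1,&\beta>1/2.\end{cases}$$

From now on the model is that of Black and Scholes. We call the following operation a *spread*.

**Proposition 3** *Let $\rho$ be a stopping time. Let $r\in(0,1-\rho]$ and a law $\eta$ be determined by the past at $\rho$. Suppose that $\eta$ has mean $Y_\rho$ and support of diameter at most $D$. Then there is a strategy on an interval $(\rho,\rho']$ with*
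$$\rho'\le\rho+r,\qquad S_{\rho'}\ge S_\rho/2,\qquad|\Delta|\le2c_0D/(rS_\rho),$$
*such that $Y_{\rho'}$ has law $\eta$ given the past. In particular, every law with bounded support is attainable with bounded Delta.*

**Proof.** The law $\eta$ is a mixture of laws with mean $Y_\rho$ and at most two atoms. Apart from a possible atom at $Y_\rho$, one draws $x_1<Y_\rho<x_2$ with density proportional to $x_2-x_1$ with respect to $\eta\otimes\eta$ (Hall's device, see Obłój, 2004). Using a random number, we may therefore assume that $\eta$ is carried by $\{x_1,x_2\}$.

Apply Lemma 1*b* with $\kappa=c_0/(rS_\rho)$ to each of the wealth processes
$$x_1+(x_2-x_1)(X-1),\qquad x_2-(x_2-x_1)(X-1),$$
choosing $X_\rho$ in each case so that the wealth starts at $Y_\rho$. Both end in $\{x_1,x_2\}$ and satisfy the stated bounds.

Under $\mathbb P$, the bounded process $X$ has a drift with the sign of $\lambda$. Hence one of the two final conditional means is at least $Y_\rho$ and the other is at most $Y_\rho$. Choose between the strategies at random so that the mean is exactly $Y_\rho$. A law on $\{x_1,x_2\}$ is determined by its mean. □

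## 4 Characterizing the attainable distributions

For a law $\nu$ put $K(\nu)=\inf\{K;\ \nu\text{ is the law of some }y\in\mathcal Y_K\}$, with $\inf\varnothing=\infty$.

We measure confidence levels on a logarithmic scale. Let $\Psi$ be the distribution function of the Laplace density $e^{-|s|}/2$, and put
$$f(s)=q(\Psi(s))=-VaR_{1-\Psi(s)},\qquad\omega(s,u)=f(s+u)-f(s-u).$$
Write $s\ominus u=\operatorname{sgn}(s)(|s|-u)^+$, and introduce the weights
$$z(s)=\sqrt{2|s|},\qquad N(s)=1+z(s),\qquad\ell(s)=\frac{e^{\sigma z(s)}}{N(s)},\qquad v(s)=N(s)\ell(s)^2.$$
The criterion is
$$\mathcal D(\nu)^2:=\sup_{s\in\mathbb R}\frac{\mathcal A(s)+\mathcal B(s)}{v(s)}, \tag{8}$$
where
$$\mathcal A(s)=\int_{e^{-N(s)}}^1\omega(s,u)^2\frac{du}u,\qquad\mathcal B(s)=\int_1^\infty\left(f(s)-f(s\ominus u)\right)^2\frac{du}{u^2}.$$

We will prove that $K(\nu)\asymp\mathcal D(\nu)$. The weights have a simple meaning. On events of probability about $e^{-|s|}$, the price can be of order $e^{\sigma z}$ with a time $1/N$ still left. One share then provides a quadratic variation of order $v$ and spreads of size $\ell$.

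Each of $N$, $\ell$ and $v$ is bounded away from zero and changes by a bounded factor when $s$ changes by a bounded amount. Moreover, its value at $r$ is at most $C$ times its value at $s$ whenever $|r|\le|s|$. These facts will be used without comment.

**Lemma 4** *If $\mathcal D(\nu)\le1$, then for every $s$,*
$$\omega(s,3)\le C\sqrt{v(s)},\qquad\omega(s,e^{-N(s)})\le\ell(s),\qquad|f(s)-f(0)|\le Ce^{\sigma z(s)}.$$

**Proof.** Since $\omega$ increases with $u$, we have $\omega(s,1/e)^2\le\mathcal A(s)$ and $N\omega(s,e^{-N})^2\le\mathcal A(s)$. The second claim follows at once, and the first follows by covering $[s-3,s+3]$ with short intervals. Next, $|f(s)-f(s\ominus N)|^2\le N\mathcal B(s)\le e^{2\sigma z(s)}$, and $z(s\ominus N)\le(z(s)-1)^+$. Iterating and summing a geometric series gives the third claim. □

**Proposition 5** *If $\nu$ is the law of $y\in\mathcal Y_K$, then $\mathcal D(\nu)\le CK$.*

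**Proof.** Take $K=1$, fix $s$, and put $m=e^{-|s|}/2$. Let $p=1/(64\Lambda)$ and $u_k=(p/64)(p/2)^k$. Choose $C_0\ge2$ with $e^{-C_0}\le u_1$.

*Step 1: truncation.* Put $z'=z(s)+C_0$. The probability that $W$ ever meets the line $z'(1+t)/2$ is $e^{-z'^2/2}\le2me^{-C_0N}$. If it does not, then
$$\langle Y\rangle_1\le\sigma^2e^{2\sigma|\lambda|}\int_0^1e^{\sigma z'(1+t)}dt<V:=Cv(s).$$
Let $\tilde Y$ be $Y$ stopped when $\langle Y\rangle$ reaches $V$, and put $\tilde y=\tilde Y_1$. Then $\tilde Y$ is a $\mathbb Q$-martingale, and
$$\mathbb P(\tilde y\ne y)\le2me^{-C_0N}\le2mu_k\le m/10,\qquad0\le k\le N. \tag{9}$$

*Step 2: the integral $\mathcal A$.* Consider the nested intervals $J_k=(f(s-u_k),f(s+u_k))$, with lengths $|J_k|$ and midpoints $x_k$. By (3) and (9), $\mathbb P(\tilde y\in J_k)\le8mu_k$ for $k\le N$.

Let $\rho_0$ be the first visit of $\tilde Y$ to $x_0$. Then $\mathbb P(\rho_0\le1)\ge m/e-m/10\ge m/4$. Let $\rho_k'$ be the first time at which the quadratic variation accumulated since $\rho_k$ equals $|J_k|^2/32$. Let $\rho_{k+1}$ be the first visit to $x_{k+1}$ from $\rho_k'$ on. Times which do not occur are infinite.

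Suppose that $|J_k|>0$ and $\rho_k\le1$, and condition on $\mathcal F_{\rho_k}$ under $\mathbb Q$. By Chebyshev's inequality, $\tilde Y_{\rho_k'\wedge1}$ lies in the middle half of $J_k$ with probability at least $1/2$. From such a point, optional stopping bounds by $3/4$ the probability of reaching the end of $J_k$ on the side opposite to $x_{k+1}$ before reaching $x_{k+1}$. So, with probability at least $1/8$, either $\rho_{k+1}\le1$ or $\tilde y\in J_k$. By (2),
$$\mathbb P(\rho_{k+1}\le1)\ge p\,\mathbb P(\rho_k\le1)-8mu_k.$$

Induction gives $\mathbb P(\rho_{k+1}\le1)\ge(m/4)(p/2)^{k+1}>0$ as long as $k\le N$ and $|J_k|>0$. The quadratic variation never exceeds $V$, so
$$\sum_{0\le k\le N}\omega(s,u_k)^2\le32V.$$
This bounds the part of $\mathcal A(s)$ with $u\le u_0$ by $Cv(s)$. It also gives $\omega(s,u_0)^2\le Cv(s)$ for every $s$, and hence $\omega(s,1)^2\le Cv(s)$ by covering. Thus $\mathcal A(s)\le Cv(s)$.

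*Step 3: the integral $\mathcal B$.* Let $s>0$, the other case being symmetric. Put $b=3\sqrt{\Lambda V}$. By Chebyshev's inequality and (2), $\mathbb P(|\tilde y-\tilde Y_\rho|\ge b\,|\mathcal F_\rho)\le1/3$ at every stopping time $\rho\le1$. In particular $|f(0)-Y_0|\le b$. Moreover, if $T(x)$ is the first time at which $\tilde Y\ge x$, then
$$\mathbb P(T(x+b)\le1)\le\tfrac32\,\mathbb P(\tilde y>x). \tag{10}$$

Put $b_0=f(s)$ and, for $j\ge1$,
$$b_j=\min\{f(s),\ f(s\ominus2^j)+b\},\qquad d_j=b_{j-1}-b_j.$$
If $d_j>0$, then $b_j=f(s\ominus2^j)+b\ge Y_0$, and (3), (9) and (10) give $\mathbb P(T(b_j)\le1)\le2me^{2^j}$.

For such $j$, let $E_j$ be the event that $T(b_{j-1})\le1$ and the quadratic variation between $T(b_j)$ and $T(b_{j-1})$ is at most $d_j^2/(4C_12^j)$. The exponential inequality and (2) yield
$$\mathbb P(E_j)\le2m\sqrt\Lambda\,e^{-(C_1-1)2^j}.$$
Choose $C_1$ so that these bounds add up to less than $m/2$. Since $\mathbb P(T(b_0)\le1)\ge9m/10$, with positive probability $b_0$ is reached and no $E_j$ occurs. Therefore $\sum_j2^{-j}d_j^2\le4C_1V$.

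Finally, $f(s)-f(s\ominus2^j)\le b+d_1+\dots+d_j$. Young's inequality for convolution with the sequence $(2^{-j/2})$ gives
$$\mathcal B(s)\le\sum_{j\ge1}2^{-j}(b+d_1+\dots+d_j)^2\le CV.\qquad\square$$

The converse needs a way of accounting for the drift. For $\gamma\ne0$ put $\mathcal E(\xi)=-\gamma^{-1}\ln\mathbb E\,e^{-\gamma\xi}$, and let $\mathcal E=\mathbb E$ for $\gamma=0$. A *$\gamma$-path* ending at $\xi$ is a continuous process $U_t=\mathcal E(\xi|\mathcal G_t)$, on an auxiliary filtered space, which goes from the constant $\mathcal E(\xi)$ to $\xi$. It stays in any closed interval containing $\xi$, and $U-\gamma\langle U\rangle/2$ is a local martingale. Its *cost* is its total quadratic variation. After a change of time, paths may be concatenated, and their costs add. All the paths below are given by formulas which are measurable in their parameters.

**Lemma 6** *Let $h:\mathbb R\to\mathbb R$ be $L$-Lipschitz.*

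*a) If $\xi$ is standard normal, there is a $\gamma$-path ending at $h(\xi)$ with cost at most $L^2$.*

*b) If $\xi$ has the Laplace law and $|\gamma|L\le1/2$, there is a $\gamma$-path ending at $h(\xi)$ with cost at most $C\left(L^2+\int h'^2\right)$.*

*In both cases $\xi$ is known at the end of the path.*

**Proof.** *a)* This is the construction of Bass (1983); for embeddings with drift see Ankirchner and Strack (2011). Take $\xi=B_1$ for a Brownian motion $B$. Then $U_t=u(t,B_t)$, where $u(t,x)=\mathcal E(h(x+B_1-B_t))$ is smooth for $t<1$. It is $L$-Lipschitz in $x$, because $\mathcal E$ is monotone and translation equivariant.

*b)* First replace the Laplace law by the standard exponential law. Let $B$ start with density $\frac12\sin x$ on $(0,\pi)$, and let $\zeta$ be its exit time from this interval. The classical expansion
$$\Sigma(r,x):=\mathbb P_x(\zeta>r)=\frac4\pi\sum_{j\text{ odd}}\frac{\sin jx}{j}e^{-j^2r/2}$$
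shows that $\zeta/2$ is standard exponential. Put $H(t)=h(t/2)$ and $u(t,x)=\mathcal E_x(H(t+\zeta))$. This function is smooth for $0<x<\pi$, and integration by parts gives
$$\partial_xu(t,x)=\frac{\int_0^\infty H'(t+r)\,e^{-\gamma(H(t+r)-H(t))}\,\partial_x\Sigma(r,x)\,dr}{\mathbb E_x\,e^{-\gamma(H(t+\zeta)-H(t))}}.$$

We have $|\gamma||H(t+r)-H(t)|\le r/4$ and $\mathbb E_x\zeta\le\pi^2/4$. By Jensen's inequality the denominator is at least $1/e$. Hence
$$|\partial_xu(t,x)|\le C\int_0^\infty|H'(t+r)|\,k(r)\,dr,\qquad k(r)=e^{r/4}\sum_{j\text{ odd}}e^{-j^2r/2},$$
and $k$ is integrable. By Young's inequality, the quadratic variation of $u(t,B_t)$ up to $\zeta$ is at most $C\int h'^2$.

Also, $u(0,\cdot)$ is $CL$-Lipschitz. We may take $B_0=\arccos(1-2\Phi(\xi_0))$, where $\xi_0$ is standard normal with distribution function $\Phi$, and this is a Lipschitz function of $\xi_0$. So *a)* leads to $u(0,B_0)$ at cost $CL^2$. This proves the exponential case.

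A Laplace variable is the difference $\xi_1-\xi_2$ of two independent standard exponential variables. The function $h_1(x)=\mathcal E(h(x-\xi_2))$ is $L$-Lipschitz, and
$$|h_1'(x)|\le C\int_0^\infty|h'(x-r)|e^{-r/2}dr.$$
Thus $\int h_1'^2\le C\int h'^2$. Apply the exponential case to $h_1$, and then to $r\mapsto h(\xi_1-r)$. □

The next lemma splits $\nu$ into pieces, each of which needs the resources of a single level $s$.

**Lemma 7** *Suppose that $\mathcal D(\nu)\le1$. There are a constant $\gamma_0>0$, a measurable family of laws $(\nu_s)_{s\ne0}$ and weights $0<w(s)\le e^{-|s|+CN(s)}$ with the following properties.*

*a) If $k_0\ge1$ and $\int_{z(s)\ge k_0}w(s)ds\le1/2$, then $\nu-\int_{z(s)\ge k_0}w(s)\nu_s\,ds$ is a non-negative measure carried by $\{x;\ |x-f(0)|\le Ce^{\sigma k_0}\}$.*

*b) If $|\gamma|\le\gamma_0e^{-\sigma z(s)}$, there is a $\gamma$-path with cost at most $Cv(s)$ which starts within $C\ell(s)$ of $f(0)$ and stays within $Ce^{\sigma z(s)}$ of $f(0)$. Its end point is the mean of a random law $\eta$ with support of diameter at most $C\ell(s)$, and $\mathbb E(\eta)=\nu_s$.*

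**Proof.** *Step 1: smoothing.* Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-1,1]$, and put $R_j=\sum_{i>j}2^{-i}\xi_i$. Then $|R_j|\le2^{-j}$, and $R_j$ has a density bounded by $2^j$. Let $Z$ be independent of these variables, equal to $0$ with probability $1/2$ and Laplace distributed otherwise.

Put $\chi(x)=\Psi^{-1}(\mathbb P(Z+R_0\le x))$. The variable $Z+R_0$ is symmetric and has a bounded density, and $\mathbb P(Z+R_0>x)=\frac14e^{-x}\,\mathbb Ee^{R_0}$ for $x\ge1$. So $\chi$ is odd, increasing and $L_0$-Lipschitz for an absolute constant $L_0\ge1$, and $|\chi(x)-x|\le2$. With $F=f\circ\chi$, the variable $F(Z+R_0)$ has law $\nu$.

Put $\omega_F(x,u)=F(x+u)-F(x-u)$ and $g_j(x)=\mathbb EF(x+R_j)$. The functions $g_j$ are non-decreasing and locally Lipschitz, and almost everywhere
$$g_j'(x)\le2^j\omega_F(x,2^{-j}). \tag{11}$$
By Lemma 4, $g:=g_0$ satisfies $|g-f|\le C\sqrt v$ and $g'\le C\sqrt v$.

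*Step 2: the pieces.* We treat $s>0$; negative levels are symmetric. The function $\varphi(u)=g(s)-g(s\ominus u)$ is non-decreasing, $C\sqrt{v(s)}$-Lipschitz and bounded by $Ce^{\sigma z(s)}$. The bound on $\mathcal B(s)$ gives $\int_0^\infty\varphi(u)^2u^{-2}du\le Cv(s)$. Define
$$\psi(u)=\int_1^2\varphi(bu)\,db+4\sqrt{v(s)}\,(1-e^{-u/4})+\ell(s)u,$$
and let $u_s$ solve $\psi(u_s)=g(s)-g(0)$. The derivative of the first term is at most $\min\{C\sqrt{v(s)},\,2\varphi(2u)/u\}$. Therefore $\psi\ge\varphi$ and
$$u_s\le CN(s),\qquad\sqrt{v(s)}\,e^{-u/4}\le\psi'(u)\le C\sqrt{v(s)},\qquad\int_0^{u_s}\psi'^2\le Cv(s). \tag{12}$$

For $0<r\le s$ let $u=u(s,r)$ solve $\psi(u)=g(s)-g(r)$. Then $u\le s-r$. Put
$$k(s,r)=\varepsilon e^{u/2}g'(r)/\psi'(u).$$
By (12), we can fix a constant $\varepsilon\in(0,1/2]$ such that $k(s,r)\le\frac18e^{3(s-r)/4}$.

Let $\Gamma_s$ be the measure with a unit atom at $s$ and density $k(s,\cdot)$ on $(0,s)$. Under $r\mapsto u(s,r)$ it becomes a unit atom at $0$ plus the density $\varepsilon e^{u/2}$ on $(0,u_s)$. In particular, its mass satisfies $|\Gamma_s|\le e^{u_s/2}\le e^{CN(s)}$.

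The equation
$$\alpha(r)=1-\int_r^\infty\alpha(s)e^{-(s-r)}k(s,r)\,ds$$
has a Borel solution with values in $[1/2,1]$. Indeed, its right side is a contraction of ratio $1/2$ in the supremum norm and preserves this class of functions. The equation says that $\int_0^\infty\alpha(s)e^{-s}\Gamma_s\,ds$ is the standard exponential law. Together with the negative levels, we obtain
$$\operatorname{Law}(Z)=\tfrac12\delta_{\{0\}}+\tfrac14\int_{\mathbb R}\alpha(s)e^{-|s|}\Gamma_s\,ds. \tag{13}$$

Let $Z^s$ be independent of the $\xi_i$, equal to $0$ with probability $1-1/N(s)$, and distributed as $\Gamma_s/|\Gamma_s|$ otherwise. Let $\nu_s$ be the law of $F(Z^s+R_0)$, and put
$$w(s)=\tfrac14\alpha(s)e^{-|s|}N(s)|\Gamma_s|.$$
Subtracting $\int_{z(s)\ge k_0}w(s)\operatorname{Law}(Z^s)\,ds$ from (13) removes the terms with $z(s)\ge k_0$ and at most the mass $1/2$ at zero. Now Lemma 4 gives *a)*.

*Step 3: the coarse part of the path.* Let $n$ be the least integer with $L_02^{-n}\le e^{-N(s+3)}$, so that $n\le CN(s)$. For $0\le j\le n$ put
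$$G_j(x)=\mathcal E\left(g_n(x+R_j-R_n)\right).$$
The derivative $G_j'(x)$ is an average of $g_n'(x+R_j-R_n)$ with weights at most $e^{|\gamma|\omega_F(x,1)}$. Hence, for $\gamma_0\le1$,
$$0\le G_j'\le Cg_j'\quad\text{on }[-s-1,s+1]. \tag{14}$$

Write $Z^s=\varrho(\xi)$, with $\xi$ Laplace distributed and $\varrho$ non-decreasing, and put $h=g\circ\varrho$. Let $H$ be the distribution function of $h(\xi)$. At a point $x=g(s)-\psi(u)$ with $0<u<u_s$, Step 2 gives
$$\frac{1-H(x)}{H'(x)}=\frac{1+2\varepsilon(e^{u/2}-1)}{\varepsilon e^{u/2}}\,\psi'(u)\le\frac{\psi'(u)}\varepsilon=:J(x).$$
Thus $(\Psi^{-1}\circ H)'\ge1/J$ on $(g(0),g(s))$, and so
$$t'-t\ge\int_{h(t)}^{h(t')}\frac{dx}{J(x)},\qquad t<t'.$$
It follows that $h$ is $C\sqrt{v(s)}$-Lipschitz. By the Cauchy-Schwarz inequality, also $(h(t')-h(t))^2/(t'-t)\le\int_{h(t)}^{h(t')}J$. Summing over partitions and using (12),
$$\int h'^2\le\int J(x)\,dx=\varepsilon^{-1}\int_0^{u_s}\psi'^2\le Cv(s).$$

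By (14), both bounds hold for $G_0\circ\varrho$ as well. If $\gamma_0$ is small, Lemma 6*b* gives a $\gamma$-path to $G_0(Z^s)$ with cost at most $Cv(s)$.

The variable $\Theta=G_0(Z^s)-G_0(0)$ is bounded by $Ce^{\sigma z(s)}$ and vanishes with probability at least $1-1/N(s)$. For small $\gamma_0$ we have $|\gamma\Theta|\le1$, so $|\mathcal E(\Theta)|\le e^2\,\mathbb E|\Theta|\le C\ell(s)$. Since $|G_0(0)-f(0)|\le C$, the path starts within $C\ell(s)$ of $f(0)$.

*Step 4: the fine part of the path.* Put $Z_j=Z^s+\sum_{i\le j}2^{-i}\xi_i$. We have $G_{j-1}(x)=\mathcal E(G_j(x+2^{-j}\xi_j))$, and $\xi_j$ is a $1$-Lipschitz function of a standard normal variable. By Lemma 6*a*, (11) and (14), the path can be continued from $G_{j-1}(Z_{j-1})$ to $G_j(Z_j)$ with cost at most
$$C\omega_F(Z_{j-1},2^{1-j})^2\le C\omega(x,L_02^{2-j})^2,\qquad x:=\chi(Z_n).$$

Here $|x|\le s+3$. Split the sum over $j\le n$ according to the size of $u=L_02^{2-j}$.

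- There are boundedly many terms with $u>1/2$, and each is at most $Cv(s)$.
- The terms with $e^{-N(x)}\le u\le1/2$ add up to at most $C\mathcal A(x)\le Cv(s)$.
- By Lemma 4, the remaining terms add up to at most $Cn\ell(s)^2\le Cv(s)$.

The path ends at $g_n(Z_n)$, which is within $Ce^{\sigma z(s)}$ of $f(0)$. This is the mean of the law $\eta$ of $F(Z_n+R_n)$ given $Z_n$, and $\mathbb E(\eta)=\nu_s$. The support of $\eta$ has diameter at most $\omega(x,L_02^{-n})\le C\ell(s)$. □

**Theorem 8** *(Attainable distributions). In the Black and Scholes model there are constants $c,C>0$, depending only on $\sigma$ and $\lambda$, such that every law $\nu$ on $\mathbb R$ satisfies*
$$c\,\mathcal D(\nu)\le K(\nu)\le C\,\mathcal D(\nu).$$
*In particular, $\nu$ is the law of the final wealth of a possibly randomized strategy with bounded Delta, for some initial capital, if and only if (8) is finite.*

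**Proof.** The first inequality is Proposition 5. For the second one we may assume, by homogeneity, that $\mathcal D(\nu)\le1$.

*Step 1: a suitable date.* Put $L_t=\sigma^{-1}\ln S_t$, a Brownian motion with constant drift. Let $\tau$ be its first meeting with the convex increasing curve $b(t)=(1-t)^{-1}-2$. Then $\tau<1$, $L_\tau\ge-1$ and
$$S_\tau=e^{\sigma L_\tau},\qquad1-\tau=1/(L_\tau+2). \tag{15}$$
We claim that
$$\mathbb P(|L_\tau-k|\le1)\ge e^{-k^2/2-Ck},\qquad k=1,2,\dots \tag{16}$$

Put $t_k=k/(k+1)$, so that $b(t_k)=k-1$. Consider three independent events:

- $L_{t_k}\in[k,k+1]$;
- the bridge $L_t-(t/t_k)L_{t_k}$ stays above $-1$ on $[0,t_k]$;
- $L_{t_{k+2}}\le L_{t_k}$.

The first has probability at least $e^{-k^2/2-Ck}$, and the others have probability at least $c$. By the convexity of $b$, together they imply $t_k<\tau\le t_{k+2}$. This proves (16).

*Step 2: allocating the pieces.* For an integer $k_0\ge1$ and for $k\ge1$ put
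$$I_k=\{s;\ k+k_0-1\le z(s)<k+k_0\},\qquad w_k=\int_{I_k}w(s)\,ds,$$
$$\pi_k(x)=(1-|x-k|/2)^+,\qquad p_k=w_k/\mathbb E\,\pi_k(L_\tau).$$
By Lemma 7 and (16),
$$w_k\le p_k\le\exp\left(-kk_0-k_0^2/2+C(k+k_0)\right),$$
with $C$ independent of $k_0$. Fix $k_0$ so that these bounds add up to at most $1/2$. Lemma 7*a* gives
$$\nu=\Big(1-\sum_kw_k\Big)\beta+\sum_k\int_{I_k}w(s)\nu_s\,ds, \tag{17}$$
where $\beta$ is a law carried by $\{x;\ |x-f(0)|\le C\}$.

Put $\theta_s=C_2e^{\sigma z(s)}$ and $\gamma_s=2\lambda/\theta_s$. Choose $C_2$ so large that Lemma 7*b* applies with $\gamma=\gamma_s$ and its cost bound is at most $\theta_s^2/(12N(s))$. Let $x_s$ be the starting point of the corresponding path, and let $\beta_k$ be the law of $x_s$ when $s$ has density $w/w_k$ on $I_k$. For a price $x>0$ consider the probability law
$$\beta^x=\beta+\sum_kp_k\,\pi_k(\sigma^{-1}\ln x)\,(\beta_k-\beta),$$
and let $\phi(x)$ be its mean.

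The means of $\beta_k$ and $\beta$ differ by at most $Ce^{\sigma k}$, while $x\mapsto\pi_k(\sigma^{-1}\ln x)$ is $Ce^{-\sigma k}$-Lipschitz. So $\phi$ is $C$-Lipschitz. Also $|x_s-f(0)|\le C\ell(s)$, so (15) shows that the support of $\beta^{S_\tau}$ has diameter at most $CS_\tau(1-\tau)$.

*Step 3: trading until $\tau$.* Replicate the claim $\phi(S_\tau)$. Its price $u(t,x)$ is a smooth solution of the Black and Scholes equation in the region $x>e^{\sigma b(t)}$, and $\Delta=\partial_xu$.

Start two prices at $x<x'$ at time $t$, driven by the same Brownian motion. The larger one meets the increasing boundary later, and hence at a higher value. The $\mathbb Q$-means of the two stopped prices are $x$ and $x'$. Therefore $|u(t,x')-u(t,x)|\le C(x'-x)$, and $|\Delta|\le C$.

*Step 4: trading after $\tau$.* There are three stages, each lasting at most $r=(1-\tau)/3$.

(i) Spread the wealth $\phi(S_\tau)$ into the law $\beta^{S_\tau}$. By Proposition 3 and Step 2, $|\Delta|\le C$. The stage ends at a time $\rho$ with $S_\rho\ge S_\tau/2$.

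The law $\beta^{S_\tau}$ is a mixture of $\beta$ and of the points $x_s$. Use a random number to draw the label of this mixture from its conditional law given $(S_\tau,Y_\rho)$. If the label is $\beta$, stop trading. Otherwise it is some $s\in I_k$ with $|L_\tau-k|\le2$, and
$$Y_\rho=x_s,\qquad S_\rho\ge ce^{\sigma z(s)},\qquad r\ge1/(12N(s)).$$

(ii) Hold $\Delta_t=\theta_s/(\sigma S_t)$. Then
$$Y_{\rho+t/\theta_s^2}=x_s+B_t+\gamma_st/2,$$
where $B$ is a Brownian motion independent of the past. The path of Lemma 7*b*, run at the clock of its quadratic variation, has this same form. It is stopped at its cost $\tau^*$, which is a stopping time of a possibly larger filtration in which $B$ remains a Brownian motion.

Consequently $t\mapsto\mathbb P(\tau^*\le t\,|B)$ is adapted to the filtration of $B$. The first time at which it exceeds a new random number has the same joint law with $B$ as $\tau^*$ (the usual randomization of a stopping time; Baxter and Chacon, 1977). Close the position at that time. The wealth then copies the path in law, and the stage lasts at most $1/(12N(s))\le r$.

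Throughout this stage $|Y_t-Y_\rho|\le Ce^{\sigma z(s)}$, so
$$\ln(S_t/S_\rho)=\sigma(Y_t-Y_\rho)/\theta_s-\sigma^2(t-\rho)/2\ge-C.$$
Hence $S_t\ge ce^{\sigma z(s)}$ and $|\Delta|\le C$.

(iii) Draw the law $\eta$ of Lemma 7*b* from its conditional law given the end point of the path, and spread the wealth into $\eta$. The diameter of its support is at most $C\ell(s)$, and the current price times $r$ is at least $c\ell(s)$. Proposition 3 again gives $|\Delta|\le C$.

Given the label $s$, the final wealth has law $\nu_s$. The block $I_k$ is chosen with probability $p_k\mathbb E\,\pi_k(L_\tau)=w_k$. By (17), the final wealth has law $\nu$. □

## 5 Examples

### 5.1 Optimal investment

With a Delta limit, Problem (36) of Balbás *et al.* (2017) becomes
$$\min\left\{VaR_{1-\mu}(y);\ y\in\mathcal Y_K,\ \mathbb E(y)\ge0,\ \mathbb E_{\mathbb Q}(y)\le-\alpha\right\}, \tag{18}$$
where $\alpha>0$ is the required excess return. Uniform convergence fails on this smaller set too, even without short sales or randomization.

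**Proposition 9** *Consider the Black and Scholes model with $\lambda>0$, and let $K>0$. There is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$ and $n\ge1/(1-\mu)$, some two-valued feasible pay-off of (18) satisfies*
$$e_n(y)=\frac{K\sigma^2}{8\sigma^2+16}.$$
*Its strategy has $0\le\Delta\le K$ and uses no random numbers.*

**Proof.** Apply Lemma 1 with $\rho=0$, $r=1$ and $\kappa=c_0$. Put $d=K/(2c_0)$ and $y=d\,(X_{\rho'}-\mathbb EX_{\rho'})$. Then $0\le\Delta\le K$.

The events $\{X_{\rho'}=1\}$ decrease with the starting point $x$ and have $\mathbb Q$-probability $2-x$. Their $\mathbb P$-probability $p(x)$ is therefore continuous, and it goes from $1$ to $0$. Since $X$ has positive drift, $p(x)<2-x$ for $1<x<2$.

The set where $\mu\le p(x)\le(1+\mu)/2$ is a compact subset of $(1,2)$. On it,
$$-\mathbb E_{\mathbb Q}(y)=d\,(2-x-p(x))\ge\alpha_0$$
for some $\alpha_0>0$. Choose $x$ with $p(x)=\mu+1/(2n)$. Then $y$ is feasible and $e_n(y)=d/2$. □

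Until the position is closed we have $d\Delta=c_0\Delta\,dS$, so Gamma is bounded during that period as well.

### 5.2 Tail conditions and reinsurance

The upper quantile of $S_1$ at the level $s>0$ is of order $e^{\sigma z(s)}$. Theorem 8 shows that the size of the tails decides attainability, except within a factor $N(s)$ of this order.

**Corollary 10** *Consider the Black and Scholes model, and call $\nu$ attainable if $K(\nu)<\infty$.*

*a) If $\nu$ is attainable, then $|f(s)|=O(e^{\sigma z(s)})$, and the jump of $f$ at $s$ is $O(\ell(s))$.*

*b) If $|f(s)|=O(\ell(s))$, then $\nu$ is attainable. More generally, if the functions $f$ of two laws differ by $O(\ell(s))$, then both laws are attainable or neither is.*

*c) If $h$ is non-decreasing and $1$-Lipschitz, then $K(\nu\circ h^{-1})\le CK(\nu)$.*

**Proof.** *a)* follows from Theorem 8 and Lemma 4. For *b)*, Expression (8) defines a seminorm of the function $f$, and this seminorm is finite when $|f|=O(\ell)$, because $v=N\ell^2$. For *c)*, replacing $f$ by $h\circ f$ increases no increment in (8). □

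For instance, the law of $S_1$ rounded down to an integer is attainable. The law of $S_1$ rounded down to an integer power of $2$ is not, although its upper tail is no heavier than that of $S_1$.

Part *c)* covers the retained and ceded risks of Balbás *et al.* (2017, Section 5.1), which are non-decreasing $1$-Lipschitz functions of the claim. If the law of the claim can be produced under a Delta limit, then so can the law of every such share, with a limit that does not depend on the contract.

## 6 Conclusion

Whether a Delta limit regularizes $VaR$ depends on the growth of the volatility. In Model (1), the $CVaR$ quotients converge uniformly over the strategies with a given Delta bound exactly when $\int^\infty a^{-2}$ diverges, and Theorem 2 gives the order of the worst error.

The Black and Scholes model lies on the other side of this threshold. There, randomized strategies with bounded Delta produce every bounded distribution, and Expression (8) identifies all the distributions that they produce. In this model a Delta limit restricts the scale and the far tails of the final wealth, but it does not make $VaR$ continuous in the confidence level. Approximation methods which rely on that continuity need other constraints.
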